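\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hX}{\hat X}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hm}{\hat\mu}
\newcommand{\hx}{\hat\xi}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\renewcommand{\Pr}{\mathbb P}

\begin{document}
\title{A sharp threshold for perfect clustering of unbalanced stochastic blockmodel graphs via adjacency spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean square error clustering of the adjacency spectral embedding is known to recover the blocks of a stochastic blockmodel without error when they are far enough apart. We find the threshold for this event, including its constant, for a fixed number of blocks whose sizes need not be comparable. The result reaches down to logarithmic degrees and to eigenvalues of the same order as the noise. We also show that the threshold for recovering a planted clique in this way is $\sqrt{(1+2/\pi)n}$.
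\end{abstract}

\section{Introduction}

The communities in a network often have very different sizes, and the small ones may be those of most interest. A standard way to look for them is to embed the vertices by the leading eigenvectors of the adjacency matrix and then minimize the $K$-means criterion. In this paper we ask exactly when this procedure labels every vertex of a stochastic blockmodel correctly.

Lyzinski, Sussman, Tang, Athreya and Priebe \cite[Theorem 2.6]{LSTAP} gave a sufficient condition. It requires distinct, well separated eigenvalues. It also requires the distance between blocks to exceed a bound on the largest embedding error by a factor $6\sqrt{n/n_{\min}}$, where $n_{\min}$ is the smallest block size. Later work weakened such conditions considerably \cite{SWZ,Lei,MZ}. For unbalanced blocks, the closest result we know is that of Liu, Wang and Wang \cite{LWW}. They allow degree correction and many blocks, replace $K$-means by farthest-first traversal, and need the smallest eigenvalue to be at least a large multiple of $\sqrt{\Delta\log n}$, where $\Delta$ is the largest expected degree. These are all sufficient conditions.

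The sharp results concern blocks of comparable sizes. Abbe, Fan, Wang and Zhong \cite{AFWZ} treat two equal blocks. Zhang \cite{Zhang} finds the error exponent, and with it the threshold for perfect clustering, of $K$-means on eigenvalue-weighted eigenvectors when there is one edge probability within blocks and one between them. Zhou \cite{Zhou} matches the error of an oracle by a spectral likelihood-ratio method. In these settings the outcome is decided by the large deviations of single vertices.

Without balance there are two ways to fail:
\begin{itemize}
\item one vertex may land nearer to the center of another block;
\item it may cost less to merge two blocks than is gained by splitting one.
\end{itemize}
Our main theorem (Theorem~\ref{t:main}) shows that under three order-of-magnitude assumptions these are the only obstructions, and it locates both. It gives a deterministic number $\Gamma$ such that clustering is perfect when $\Gamma<1$ and imperfect when $\Gamma>1$, with probability tending to one. The positive semidefinite matrix of edge probabilities may depend on $n$, be singular, and have repeated eigenvalues. For fixed $K$, the hypotheses of \cite{LSTAP} imply ours and force $\Gamma\to0$. For the matrix in the first example of that paper, the guaranteed size of a recoverable block drops from more than $n^{7/8}$ to the sharp value, about $2.099\sqrt n$. Theorem~\ref{t:clique} gives the threshold for a planted clique.

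Several ingredients come from earlier work. The cost of a merger is Ward's criterion \cite{Ward}, and the gain $2/\pi$ from splitting a normal sample is classical \cite{Hartigan}. Worst-case effects of imbalance on $K$-means are studied in \cite{LC}. We use the resolvent description of outlying eigenvectors \cite{BGN} and the quadratic vector equation \cite{AEK}, which \cite{LWW} applies to blockmodels. Our entrywise bounds follow the leave-one-out and row concentration argument of \cite{AFWZ}. Distributions of eigenvector entries in related models appear in \cite{Athreya,CK,FM}. What we add is a description of both the bulk and the extreme points of every embedded block (Lemma~\ref{l:main}), and a proof that together they determine the global minimum of the criterion. Unlike the theorem of \cite{LSTAP}, ours is asymptotic and keeps $K$ fixed.

\section{Setting and main theorem}

We define the model and the clustering procedure, then the deterministic quantities that describe the embedding, and then state our results. The number $K\ge2$ is fixed, all other parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

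\subsection{The blockmodel and the adjacency spectral embedding}

\begin{definition}[Positive semidefinite stochastic blockmodel (SBM)]
Let $x_1,\dots,x_K$ be distinct vectors spanning $\R^d$, with $B_{ab}=x_a^\top x_b\in[0,1]$. Let $\tau:[n]\to[K]$ have blocks $\cB_a=\tau^{-1}(a)$ of sizes $n_a\ge1$. Let $X$ have rows $x_{\tau(i)}^\top$, and put $P=XX^\top$. The adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables.
\end{definition}

\begin{definition}[Adjacency spectral embedding]
Let $\hat S$ be the diagonal matrix of the $d$ largest eigenvalues $\hl_1\ge\dots\ge\hl_d$ of $A$, and let $\hat V$ hold corresponding orthonormal eigenvectors. The embedding is $\hX=\hat V\hat S^{1/2}$, with rows $\hX_i^\top$.
\end{definition}

In all our results, $\hl_d>0$ with probability tending to one. We use the following constants:
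\begin{itemize}
\item $\lambda_1\ge\dots\ge\lambda_d$ are the nonzero eigenvalues of $P$;
\item $\rho=\max_{a,b}B_{ab}$, $v_{ab}=B_{ab}(1-B_{ab})$ and $\sigma^2=\max_a\sum_bn_bv_{ab}$;
\item $\delta_{ab}=\|x_a-x_b\|$ and $\delta=\min_{a\ne b}\delta_{ab}$;
\item $s=\sqrt{\rho/\lambda_d}$ and $\beta=s\sqrt{\log n}$ are the scales of the typical and the largest fluctuation of an embedded vertex.
\end{itemize}

\subsection{Clustering}

\begin{definition}[Mean square error (MSE) clustering]
The cost of a partition of $[n]$ is $\sum_i\|\hX_i-z_{k(i)}\|^2$, where $z_{k(i)}$ is the mean of the cluster containing $i$. An MSE clustering is a partition into $K$ nonempty clusters of least cost. We say that clustering is \emph{perfect} if the partition into blocks is the only MSE clustering, and that it \emph{fails} if that partition is not an MSE clustering.
\end{definition}

When $\lambda_d$ is of order $\sigma$, the embedded blocks are not centered at the $x_a$. We describe their centers and covariances as follows. For $\theta>2\sigma$, the right side of
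\begin{equation}\label{e:qve}
g_a(\theta)=\Bigl(\theta-\sum_bn_bv_{ab}\,g_b(\theta)\Bigr)^{-1},\qquad a\in[K],
\end{equation}
is a monotone contraction of $[0,2/\theta]^K$. Its fixed point satisfies $1\le\theta g_a(\theta)\le2$ and is continuous and strictly decreasing in $\theta$. Let $\theta_r>2\sigma$ be the point, if there is one, at which the $r$th largest eigenvalue of
\[
F(\theta)=\sum_an_ag_a(\theta)\,x_ax_a^\top
\]
equals one. If $\theta_d$ exists, then so do $\theta_1\ge\dots\ge\theta_d$, and $\lambda_r\le\theta_r\le2\lambda_r$. Put $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$ and $D_a=\operatorname{diag}(g_a(\theta_1),\dots,g_a(\theta_d))$.

\begin{definition}[Profile]
The profile of the model consists of vectors $\mu_a\in\R^d$ and $d\times d$ matrices $\Sigma_a$ such that
\begin{align}
\mu_a&=D_a\sum_bn_bB_{ab}\,\mu_b,\label{e:p1}\\
\Sigma_a&=D_a\Bigl(\sum_bn_bv_{ab}(\mu_b\mu_b^\top+\Sigma_b)\Bigr)D_a,\label{e:p2}\\
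\Theta&=\sum_an_a(\mu_a\mu_a^\top+\Sigma_a).\label{e:p3}
\end{align}
\end{definition}

Lemma~\ref{l:profile} shows that the profile exists, is unique up to an orthogonal transformation commuting with $\Theta$, and satisfies
\begin{equation}\label{e:size}
\Sigma_a\succeq0,\qquad(\Sigma_a)_{rr}\le4\rho/\theta_r,\qquad|\mu_{ar}|\le2\sqrt\rho.
\end{equation}
The cost of the cheapest merger and the gain from the best split are
\[
M=\min_{a\ne b}\frac{n_an_b}{n_a+n_b}\|\mu_a-\mu_b\|^2,\qquad G=\frac2\pi\max_an_a\|\Sigma_a\|.
\]
For $a\neq b$ let $u_{ab}=(\mu_b-\mu_a)/\|\mu_b-\mu_a\|$. With $\psi(p,x)=\log(1-p+pe^x)-px$, put
\begin{gather*}
\Lambda_{ab}(t)=\sum_cn_c\Bigl\{\psi(B_{ac},\,t\,u_{ab}^\top D_a\mu_c)+\frac{t^2}2v_{ac}\,u_{ab}^\top D_a\Sigma_cD_au_{ab}\Bigr\},\\
R_{ab}=\inf_{t>0}\frac{\Lambda_{ab}(t)+\log n_a}{t}.
\end{gather*}
The number $R_{ab}$ measures how far block $a$ reaches towards block $b$.

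\subsection{Main theorems}

Our assumptions are that for some constant $c_0>0$, however small,
\begin{itemize}
\item[\bf(B1)] $\delta\ge c_0\beta$;
\item[\bf(B2)] $\theta_d$ exists, $\theta_d\ge(2+c_0)\sigma$, and $\lambda_d\ge c_0\sqrt{n\rho}$;
\item[\bf(B3)] $\max\{G,M\}\ge c_0ns^2$.
\end{itemize}
We begin with the lemma that describes the embedded blocks. In it, $d_2$ is the quadratic Wasserstein distance.

\begin{lemma}\label{l:main}
Assume (B1) and (B2). There is a random orthogonal matrix $W$ with the following properties. Write $W^\top\hX_i=\hm_{\tau(i)}+\hx_i$, where $\hm_a$ is the mean over $\cB_a$, and let $\hat F_a$ be the empirical distribution of $(\hx_i)_{i\in\cB_a}$. Then for all $a\ne b$:
\begin{itemize}
\item[(i)] $\|\mu_a-\mu_b\|\asymp\delta_{ab}$ and $\hm_a-\hm_b=\mu_a-\mu_b+o_P(\delta_{ab})$;
\item[(ii)] $n_a\,d_2(\hat F_a,\mathcal N(0,\Sigma_a))^2=o_P(ns^2)$;
\item[(iii)] $\max_i\|\hx_i\|=O(\beta)$ with probability tending to one;
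\item[(iv)] $\max_{i\in\cB_a}u_{ab}^\top\hx_i=R_{ab}+o_P(\beta)$, and $R_{ab}=O(\beta)$.
\end{itemize}
\end{lemma}

\begin{theorem}[SBM]\label{t:main}
Assume (B1)--(B3), and let
\[
\Gamma=\max\Bigl\{\ \max_{a\ne b}\frac{2R_{ab}}{\|\mu_a-\mu_b\|},\ \ \frac GM\ \Bigr\}.
\]
If $\limsup\Gamma<1$, then MSE clustering of $\hX$ is perfect with probability tending to one. If $\liminf\Gamma>1$, then it fails with probability tending to one.
\end{theorem}

We comment on the assumptions. Condition (B1) contains no factor $\sqrt{n/n_{\min}}$, and it allows the embedded blocks to overlap. The condition on $\theta_d$ holds whenever $\lambda_d>(2+c_0)\sigma$. If all the sums $\sum_bn_bv_{ab}$ are equal and $\lambda_d>\sigma$, then $\theta_d=\lambda_d+\sigma^2/\lambda_d$. In that case the condition only keeps $\lambda_d/\sigma$ above the transition point $1$ at which an eigenvalue leaves the bulk \cite{BGN}.

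The remaining conditions are automatic when $v_{ab}\gtrsim\rho$ for a largest block $a$ and all $b$. Indeed, then $\sigma^2\asymp n\rho$, and \eqref{e:p2} and \eqref{e:p3} give $(\Sigma_a)_{dd}\gtrsim s^2$.

\begin{remark}
Suppose that $n_{\min}\ge2$ and that the hypotheses of \cite[Theorem 2.6]{LSTAP} hold. The eigenvalue gap there is at most $\lambda_d$, so its assumption (A1) implies $n_{\min}\delta^2\ge n\Delta^6\lambda_d^{-7}\log^2n$. Since $\lambda_d\le2\Delta$ and $n_{\min}\delta^2\le4\Delta$, we get
\[
n_{\min}\delta^2\gtrsim n\log^2n/\lambda_d,\qquad\lambda_d^2\gtrsim n\log^2n.
\]
Hence (B1) and (B2) hold. Lemma~\ref{l:main} and \eqref{e:size} then give (B3) and $\Gamma=O((\log n)^{-1/2})$.
\end{remark}

\begin{example}[Dense SBM]\label{x:dense}
Let $K=2$, let $B$ be fixed and positive definite with $0<v_{12}\le v_{11}$, and let $n_2=m\asymp\sqrt n$. Put
\[
\nu=\frac{v_{12}}{v_{11}},\qquad b=B_{22}-\frac{B_{12}^2}{B_{11}},\qquad b'=\frac{(B_{11}-B_{12})^2}{B_{11}},
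\]
and suppose that $mb/\sqrt{nv_{11}}\to\kappa$. Here $\sigma^2\sim nv_{11}$. At $\theta=\sigma(\gamma+1/\gamma)$, with $0<\gamma<1$, equation \eqref{e:qve} gives $\sigma g_1\to\gamma$ and $1/(\sigma g_2)\to1/\gamma+(1-\nu)\gamma$. The smaller eigenvalue of $F(\theta)$ is asymptotic to $mbg_2$. So (B2) holds if $\kappa>2-\nu$, and then $\theta_2\sim\sigma(\gamma+1/\gamma)$, where
\[
\kappa=1/\gamma+(1-\nu)\gamma.
\]
In the first coordinate, $\theta_1\sim nB_{11}$. Equations \eqref{e:p1}--\eqref{e:size} give $\mu_{11}^2\to B_{11}$ and $\mu_{21}/\mu_{11}\to B_{12}/B_{11}$, so $(\mu_{11}-\mu_{21})^2\to b'$.

In the second coordinate, \eqref{e:p1} gives $\mu_{12}=O(m/n)$. Put $T_1=n_1(\Sigma_1)_{22}$ and $T_2=m\mu_{22}^2$. Up to errors $o(\theta_2)$, equations \eqref{e:p2} and \eqref{e:p3} read $T_1=\gamma^2(T_1+\nu T_2)$ and $T_1+T_2=\theta_2$. Now $G\sim2T_1/\pi$, $M\sim mb'+T_2$ and $\beta\to0$. Thus (B1) and (B3) hold, and
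\begin{equation}\label{e:dense}
\Gamma\to\frac{(2/\pi)(1-\omega)}{\omega+(b'/b)\,\kappa/(\gamma+1/\gamma)},\qquad\omega=\frac{1-\gamma^2}{1-\gamma^2+\nu\gamma^2}.
\end{equation}
This limit decreases in $\kappa$. For the values $B_{11}=B_{22}=0.41$ and $B_{12}=0.09$ of \cite[Example 1]{LSTAP}, the calculation applies once $m/\sqrt n$ exceeds $2.094$, and the limit crosses one at $m/\sqrt n\approx2.099$. Assumption (A1) of \cite{LSTAP} requires $m\gtrsim n^{7/8}(\log n)^{1/4}$.
\end{example}

\begin{example}[Sparse SBM]
Let $B=Q\log n/n$, where $Q$ is a fixed positive definite matrix with positive entries, and let $n_a/n\to\pi_a>0$. Then (B1)--(B3) hold, $G/M\to0$ and $\theta_rg_a(\theta_r)\to1$. By \eqref{e:p3} and \eqref{e:size}, the $K\times K$ matrix with entries $\mu_{ar}\sqrt{n_a/\theta_r}$ is orthogonal up to $o(1)$. Hence $n\mu_b^\top D_a\mu_c\to\mathbf 1\{b=c\}/\pi_c$, and \eqref{e:p1} gives $\mu_a^\top\mu_b\sim B_{ab}$. Substitute $t=xn\|\mu_a-\mu_b\|$ in $\Lambda_{ab}$; its quadratic term is then $O(1)$. We find that clustering is perfect or fails according as
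\[
\min_{a\ne b}\ \sup_{x>0}\Bigl\{\frac{x(Q_{bb}-Q_{aa})}2+\pi_bQ_{ab}(1-e^{x/\pi_b})+\pi_aQ_{aa}(1-e^{-x/\pi_a})\Bigr\}
\]
is greater or less than one. For two symmetric blocks this is $(\sqrt{Q_{11}}-\sqrt{Q_{12}})^2/2$, in agreement with \cite{AFWZ}.
\end{example}

\begin{example}[A block of bounded size]
Let $K=2$ and $d=1$, and fix $x_1\ne x_2$ in $(0,1)$ and $n_2=m$. Then $\theta_1\sim nx_1^2$, $\mu_a\to x_a$ and $n\Sigma_1\to1-x_1^2$. The threshold is therefore $m(x_1-x_2)^2=(2/\pi)(1-x_1^2)$. If $x_1=0.8$ and $x_2=0.3$, even a block with one vertex is recovered.
\end{example}

\section{Proof of Theorem~\ref{t:main}}

We first record three known inequalities. We then construct the profile, analyze the resolvent of the noise, and transfer the results to $\hX$.

\begin{proposition}\label{p:known}
\begin{itemize}
\item[(a)] \cite[Remark 4.12]{LHY} Let $Z$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by one. Suppose the variances in each row sum to at most $\sigma^2$. For each $\epsilon>0$, $\|Z\|\le(2+\epsilon)\sigma+C_\epsilon\sqrt{\log n}$ with probability at least $1-n^{-10}$.
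\item[(b)] (Bennett; see \cite{BLM}.) A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-\frac t{2b}\log(1+tb/v)\}$.
\item[(c)] (Talagrand; see \cite{BLM}.) A convex $1$-Lipschitz function of independent variables, each ranging over an interval of length one, differs from its median by more than $t$ with probability at most $4e^{-t^2/4}$.
\end{itemize}
\end{proposition}

We apply these inequalities fewer than $n^4$ times, each time with failure probability $O(n^{-10})$. The resulting estimates therefore hold simultaneously with probability tending to one, which we abbreviate to w.h.p. The letter $C$ denotes constants independent of $n$.

\begin{lemma}\label{l:profile}
If $\theta_d$ exists, then the profile exists, is unique up to an orthogonal transformation commuting with $\Theta$, and satisfies \eqref{e:size}. Let $\mu^{(r)}=(\mu_{\tau(i)r})_{i\le n}$, $w_r=X^\top\mu^{(r)}/\theta_r$ and $f^{(r)}=Xw_r$. Then
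\[
\|f^{(r)}\|\le\|\mu^{(r)}\|\le\sqrt{\theta_r},\qquad\|w_r\|\le1,\qquad\|f^{(r)}\|_\infty\le\sqrt\rho.
\]
\end{lemma}

\begin{proof}
One coordinate of \eqref{e:p1} is the equation $z_a=g_a(\theta)\sum_bn_bB_{ab}z_b$. The map $z\mapsto\sum_bn_bz_bx_b$ takes its solutions bijectively to $\ker(F(\theta)-I)$. So the dimension of the solution space is the multiplicity of $\theta$ among the $\theta_r$.

Take solutions $z,z'$ at $\theta,\theta'$, write $g,g'$ for the corresponding solutions of \eqref{e:qve}, and consider
\begin{equation}\label{e:T}
T_a=n_az_az_a'+n_ag_ag_a'\sum_bv_{ab}T_b.
\end{equation}
The linear part has nonnegative coefficients and $\ell^1$ operator norm at most $4\sigma^2/(\theta\theta')<1$. Thus $T$ is unique, and $\sum_aT_a$ is an inner product on the solution space when $\theta=\theta'$. By \eqref{e:qve}, the numbers $k_a=1/g_a'-1/g_a$ satisfy $k_a=\theta'-\theta+\sum_bn_bv_{ab}g_bg_b'k_b$. Multiply by $T_a$, sum over $a$, and use \eqref{e:T} and the symmetry of $B$:
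\[
(\theta'-\theta)\sum_aT_a=\sum_an_ak_az_az_a'=0.
\]
Equation \eqref{e:p2} is \eqref{e:T} for the entries of $n_a(\mu_a\mu_a^\top+\Sigma_a)$. So \eqref{e:p3} holds exactly when we choose an orthogonal basis of each solution space, with squared lengths $\theta$. This proves existence and uniqueness.

Iterating \eqref{e:p2} from zero shows that $\Sigma_a\succeq0$. Then \eqref{e:p2} and \eqref{e:p3} give the bounds on $(\Sigma_a)_{rr}$ and $\|\mu^{(r)}\|$. Finally, $\mu^{(r)}_i=\theta_rg_{\tau(i)}(\theta_r)f^{(r)}_i$ by \eqref{e:p1}, and $\|w_r\|^2=\mu^{(r)\top}f^{(r)}/\theta_r$. The other bounds follow because $\|x_a\|\le\sqrt\rho$.
\end{proof}

From now on we assume (B1) and (B2). Since $\delta^2\le2\rho$, they imply
\begin{equation}\label{e:scales}
\log n\lesssim\lambda_d\le n\rho\lesssim\lambda_d^2,\qquad ns^2\lesssim\lambda_d.
\end{equation}
Let $E=A-P$, which differs from $A-\E A$ by a diagonal matrix of norm at most one. By Proposition~\ref{p:known}(a), there is a constant $c_1\in(0,1)$ such that, with $\theta_0=(1-c_1)\theta_d$, w.h.p.
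\begin{equation}\label{e:norm}
\max\{\|E\|,2\sigma\}\le(1-c_1)\theta_0,\qquad\|E\|\le C\sqrt{n\rho}.
\end{equation}
Subtracting two instances of \eqref{e:qve} gives
\begin{equation}\label{e:lip}
|g_a(\theta)-g_a(\theta')|\le C|\theta-\theta'|/(\theta\theta')\qquad(\theta,\theta'\ge\theta_0).
\end{equation}

For $J\subset[n]$, let $E^J$ be $E$ with the rows and columns in $J$ set to zero. For $\theta\ge\theta_0$ put $H^J=(I-E^J/\theta)^{-1}$ if $\|E^J\|\le(1-c_1)\theta_0$, and $H^J=I$ otherwise. Thus $H^J$ is a function of $E^J$, with spectrum in $[1/2,1/c_1]$. For a vector $f$, let $f_J$ agree with $f$ on $J$ and vanish elsewhere, and put $y^J=H^J(f-f_J)$. This vector vanishes on $J$. We omit $J$ when it is empty, and write $i$ for $\{i\}$.

Let $E_i$ be the $i$th column of $E$ with its $i$th entry set to zero. On the event \eqref{e:norm}, the Schur complement formula gives
\begin{equation}\label{e:schur}
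y_i=H_{ii}(f_i+E_i^\top y^i/\theta),\qquad\theta/H_{ii}=\theta-E_{ii}-E_i^\top H^iE_i/\theta,
\end{equation}
and $H_{jj}-H^i_{jj}=H_{ij}^2/H_{ii}$ for $j\ne i$. Restricting $(I-E/\theta)y=f$ to $J^c$ gives $y-y_J-y^J=H^J(Ey_J)_{J^c}/\theta$, and hence
\begin{equation}\label{e:out}
\|y-y^J\|\le C\|y_J\|.
\end{equation}
Let $\bar H$ be the diagonal matrix with entries $\theta g_{\tau(i)}(\theta)$. Put $e_n=1+\sqrt{n\rho\log n}/\lambda_d$. By \eqref{e:scales}, $e_n=O(\sqrt{\log n})$ and $e_n=o(\sqrt{n\rho})$.

\begin{lemma}\label{l:diag}
For deterministic $\theta\ge\theta_0$, w.h.p. $\max_i|H_{ii}-\bar H_{ii}|\le Ce_n/\theta$.
\end{lemma}

\begin{proof}
Condition on $E^i$ and apply Proposition~\ref{p:known}(c) to $\|(H^i)^{1/2}E_i\|$. Its median is within $C$ of its $L^2$ norm, which is $O(\sqrt{n\rho})$. Hence w.h.p.
\[
E_i^\top H^iE_i=\sum_{j\ne i}v_{\tau(i)\tau(j)}H^i_{jj}+O(\sqrt{n\rho\log n}).
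\]
Put $\hat g_i=H_{ii}/\theta$. Since $\sum_jH_{ij}^2\le C$, \eqref{e:schur} gives $1/\hat g_i=\theta-\sum_jv_{\tau(i)\tau(j)}\hat g_j+O(e_n)$. Comparison with \eqref{e:qve} yields
\[
\hat g_i-g_{\tau(i)}=\hat g_i\,g_{\tau(i)}\Bigl(\sum_jv_{\tau(i)\tau(j)}(\hat g_j-g_{\tau(j)})+O(e_n)\Bigr).
\]
As $\sigma g_a\le1-c_1$, the lemma follows provided that $\sigma\max_i\hat g_i\le1$.

To verify this, descend through the boundedly many points $(1+c_1^2)^k\theta$, starting with the first one above $2\theta$. There $\hat g_i\le1/\theta$, so the proviso holds. Wherever it holds, the conclusion gives $\sigma\hat g_i\le1-c_1+o(1)$. By \eqref{e:norm} and the spectral theorem, one step down multiplies $\hat g_i$ by at most $1+c_1$. So the proviso holds at the next point too.
\end{proof}

Call a deterministic vector $f$ \emph{admissible for $\theta$} if it is constant on blocks, $\|f\|_\infty=O(\sqrt\rho)$ and $\|f\|=O(\sqrt\theta)$. Put $\xi(\theta,f)=(H-\bar H)f$. Call a random vector or matrix with $n$ rows \emph{negligible} if its largest row norm is $o_P(\beta)$ and its Frobenius norm is $o_P(\sqrt n\,s)$.

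Partition $[n]$ into $N=\lceil\log^2n\rceil$ \emph{groups}, each containing at most $\lceil n_a/N\rceil$ vertices of each $\cB_a$. For $i$ in the group $J$, define
\[
\zeta_i=g_{\tau(i)}(\theta)\,E_i^\top y^J.
\]
Given $E^J$, the variables $(\zeta_i)_{i\in J}$ are independent, and those in one block are identically distributed.

\begin{lemma}\label{l:res}
Let $\theta\ge\theta_d$ be deterministic, let $f$ be admissible for $\theta$, and write $\xi=\xi(\theta,f)$.
\begin{itemize}
\item[(a)] W.h.p. $\|\xi\|_\infty=O(\beta)$ and $\|\xi\|=O(\sqrt n\,s)$.
\item[(b)] For any deterministic $\epsilon_n\to0$, the vector $\xi(\theta',f)-\xi$ is negligible uniformly over $|\theta'/\theta-1|\le\epsilon_n$.
\item[(c)] W.h.p. $\|y^J\|_\infty\le C\sqrt\rho$ and $\|y-y^J\|=o(\sqrt\theta)$ uniformly over the groups $J$. The vector $\xi-\zeta$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
We first bound $\|y\|_\infty$. Fix $\epsilon>0$, condition on $E^i$, and apply Bennett's inequality to $E_i^\top y^i$ with
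\[
b=\max\{b_0\sqrt\rho,\|y^i\|_\infty\},\qquad v=C\rho\theta,\qquad t=\epsilon\theta b.
\]
The exponent is at least $\frac12\epsilon\theta\log(1+\epsilon b_0^2/C)$. By \eqref{e:scales}, this exceeds $10\log n$ for a large constant $b_0$. By \eqref{e:out}, $\|y^i\|_\infty\le C\|y\|_\infty$. So \eqref{e:schur} gives
\[
\|y\|_\infty\le C(1+\epsilon b_0)\sqrt\rho+C\epsilon\|y\|_\infty,
\]
with $C$ independent of $\epsilon$ and $b_0$. Taking $\epsilon$ small, we find that $\|y\|_\infty$ and all $\|y^i\|_\infty$ are $O(\sqrt\rho)$ w.h.p. The same argument for $E^J$ and $f-f_J$ bounds $\|y^J\|_\infty$.

Next let $z$ be a function of $E^i$. On the event that $\|z\|_\infty\le C\sqrt\rho$ and $\|z\|^2\le\alpha\theta$, Bennett's inequality gives
\begin{equation}\label{e:row}
\Pr\bigl(|E_i^\top z|>x\sqrt{\rho\theta\log n}\ \big|\ E^i\bigr)\le2\exp\{-c_2x\log(1+c_2x/\alpha)\log n\}
\end{equation}
for a constant $c_2>0$. Here we used the concavity of the logarithm and $\log n\lesssim\theta$. Thus w.h.p. $E_i^\top z/\theta$ is $O(\beta)$ if $\alpha=O(1)$, and $o(\beta)$ if $\alpha=o(1)$. By \eqref{e:schur},
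\begin{equation}\label{e:xi}
\xi_i=g_{\tau(i)}(\theta)E_i^\top y^i+(1-\bar H_{ii}/H_{ii})\,y_i.
\end{equation}
By Lemma~\ref{l:diag}, the last terms form a vector with maximum norm $O(e_n\sqrt\rho/\theta)=o(\beta)$ and Euclidean norm $O(e_n/\sqrt\theta)=o(\sqrt n\,s)$. So \eqref{e:row} gives the first bound in (a). The second holds because $\|H-I\|$ and $\|\bar H-I\|$ are $O(\sqrt{n\rho}/\theta)$.

For (b), use the resolvent identity, \eqref{e:lip} and $\theta g_a=1+g_a\sum_bn_bv_{ab}g_b$ to obtain
\[
\|\xi(\theta',f)-\xi(\theta'',f)\|\le C\sqrt n\,s\,|\theta'-\theta''|/\theta
\]
throughout the interval. This proves the Euclidean estimate, and reduces the other to a grid of $n$ equally spaced points. The preceding bounds hold at each grid point, and there $y^i$ differs from its value at $\theta$ by $o(\sqrt\theta)$ in norm. Now apply \eqref{e:row} and \eqref{e:xi}.

For (c), part (a) and \eqref{e:scales} give
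\[
\|y_J\|^2\le C\{\theta/N+\rho+(n/N+K)\beta^2\}=o(\theta).
\]
By \eqref{e:out}, $\|y-y^J\|$ and $\|y^i-y^J\|$ are $o(\sqrt\theta)$ for $i\in J$. The vector $z=y^i-y^J$ is a function of $E^i$. On the event where its bounds hold, $g_{\tau(i)}E_i^\top z$ has conditional second moment $o(s^2)$, and it is $o(\beta)$ w.h.p. by \eqref{e:row}. Markov's inequality and \eqref{e:xi} finish the proof.
\end{proof}

We now replace $y^J$ by zero whenever the bound $\|y^J\|_\infty\le C\sqrt\rho$ fails. W.h.p. this changes nothing, and $y^J$ remains a function of $E^J$. Apply Lemma~\ref{l:res} to each pair $(\theta_r,f^{(r)})$. This gives vectors $y^{(r)}=\mu^{(r)}+\xi^{(r)}$ and $\zeta^{(r)}$. Let $Y$ and $\Xi$ have columns $y^{(r)}$ and $\xi^{(r)}$. From here on, $Y_i$, $Y_i^J$, $\xi_i$ and $\zeta_i$ denote the vectors in $\R^d$ formed by the $i$th entries for $r=1,\dots,d$. In particular,
\[
Y_i=\mu_{\tau(i)}+\xi_i,\qquad\zeta_i=D_{\tau(i)}\sum_{j\notin J}E_{ij}Y_j^J\quad(i\in J).
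\]

\begin{lemma}\label{l:mom}
For every block $a$ the following hold.
\begin{itemize}
\item[(a)] Both $\sum_{i\in\cB_a}\zeta_i$ and $\sum_{i\in\cB_a}\xi_i$ are $o_P(\sqrt{n_an}\,s)$.
\item[(b)] $\sum_{i\in\cB_a}Y_iY_i^\top=n_a(\mu_a\mu_a^\top+\Sigma_a)$ and $\sum_{i\in\cB_a}\xi_i\xi_i^\top=n_a\Sigma_a$, up to errors $o_P(\sqrt{\theta_r\theta_k})$ in entry $(r,k)$.
\item[(c)] $\E\|\zeta_i\|^4\le Cs^4$, and $\operatorname{Cov}(\zeta_i\mid E^J)=\Sigma_a+o_P(s^2)$ uniformly over groups $J$ and $i\in J\cap\cB_a$.
\end{itemize}
\end{lemma}

\begin{proof}
The conditional fourth moment of $\zeta_{ir}$ is at most $C\theta_r^{-4}(\rho^2\theta_r^2+\rho^2\theta_r)\le Cs^4$. Use conditional independence within groups and the triangle inequality in $L^2$ between them. This gives
\[
\sum_{i\in\cB_a}\zeta_i=O_P(\sqrt{Nn_a}\,s),\qquad\sum_{i\in\cB_a}\bigl(\zeta_i\zeta_i^\top-\operatorname{Cov}(\zeta_i\mid E^J)\bigr)=O_P(\sqrt{Nn}\,s^2),
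\]
where $J$ is the group of $i$. Part (a) follows, using Lemma~\ref{l:res}(c).

Fix $r,k$ and put $\hat T_b=\sum_{j\in\cB_b}Y_{jr}Y_{jk}$. By Lemma~\ref{l:res}(c), w.h.p. and uniformly in $J$,
\begin{equation}\label{e:cov}
\operatorname{Cov}(\zeta_{ir},\zeta_{ik}\mid E^J)=g_a(\theta_r)g_a(\theta_k)\sum_bv_{ab}\hat T_b+o(s^2).
\end{equation}
Expand $Y_i=\mu_a+\xi_i$ in $\hat T_a$. The cross terms are $o_P(\sqrt{\theta_r\theta_k})$, by (a), \eqref{e:scales} and $n_a\mu_{ar}^2\le\theta_r$. Replacing $\xi_i$ by $\zeta_i$ in the quadratic term costs $o_P(ns^2)$. Hence
\[
\hat T_a=n_a\mu_{ar}\mu_{ak}+n_ag_a(\theta_r)g_a(\theta_k)\sum_bv_{ab}\hat T_b+o_P(\sqrt{\theta_r\theta_k}).
\]
This is \eqref{e:T} with a small error, and its linear part has norm at most $(1-c_1)^2$. This proves (b), and substitution in \eqref{e:cov} proves (c).
\end{proof}

The next lemma passes from the resolvent to the embedding. It needs no gaps between the $\theta_r$ and no bound on their ratios.

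\begin{lemma}\label{l:emb}
There are a random orthogonal $W$ and random vectors $m_a$ such that the matrix with rows $W^\top(\hX_i-m_{\tau(i)})-\xi_i$ is negligible, and
\[
W^\top(m_a-m_b)=\mu_a-\mu_b+o_P(\delta_{ab}).
\]
Moreover, $\|\mu_a-\mu_b\|\asymp\delta_{ab}$.
\end{lemma}

\begin{proof}
\emph{The eigenvectors.} Since $(\theta_k-E)y^{(k)}=\theta_kf^{(k)}=P\mu^{(k)}$, we have $(A-\theta_k)y^{(k)}=P\xi^{(k)}$. On the right we may replace $\xi^{(k)}$ by its projection onto the vectors constant on blocks. That projection has norm $o_P(\sqrt{\theta_k})$ by Lemma~\ref{l:mom}(a). Also $A+\theta_k\succeq c_1\theta_kI$, so $(A+\theta_k)^{-1}P=I-(A+\theta_k)^{-1}(E+\theta_k)$ is bounded. Therefore
\[
\|(A+\theta_k)^{-1}(A-\theta_k)y^{(k)}\|=o_P(\sqrt{\theta_k}).
\]
By the spectral theorem there is a deterministic $\epsilon_n\to0$ such that $y^{(k)}/\sqrt{\theta_k}$ is within $o_P(1)$ of the span of the eigenvectors of $A$ with eigenvalues in
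\[
I_k=[(1-\epsilon_n)\theta_k,(1+\epsilon_n)\theta_k].
\]
These eigenvalues exceed $\|E\|$, so by Weyl's inequality they are among the $d$ largest. Thus $Y\Theta^{-1/2}=\hat V\Omega^\top+o_P(1)$ for a $d\times d$ matrix $\Omega$ with $\Omega_{kr}=0$ unless $\hl_r\in I_k$.

Lemma~\ref{l:mom}(b) and \eqref{e:p3} give $\Omega\Omega^\top=I+o_P(1)$. In particular, w.h.p. each $\hl_r$ lies in some $I_k$. Choose an orthogonal $W=\Omega^\top+o_P(1)$. The $r$th column of $\hX$ is
\begin{equation}\label{e:col}
\hat x^{(r)}=\sum_k\Omega_{kr}y^{(k)}+o_P(\hl_r^{1/2}),
\end{equation}
with the error in Euclidean norm.

\emph{The rows.} Put $\hat w_r=X^\top\hat x^{(r)}/\hl_r$ and $\tilde w_r=\hat w_r-\sum_k\Omega_{kr}w_k$. The eigenvector equation reads $(I-E/\hl_r)\hat x^{(r)}=X\hat w_r$. Applying $I-E/\hl_r$ to \eqref{e:col} gives $\|X\tilde w_r\|=o_P(\hl_r^{1/2})$. By the definitions of $\hat w_r$ and $w_k$, we have $\tilde w_r=X^\top z$ with $\|z\|=O_P(\hl_r^{-1/2})$. So $\|\tilde w_r\|^2=z^\top X\tilde w_r=o_P(1)$. Solving the eigenvector equation yields
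\[
\hat x^{(r)}=\bar H(\hl_r)X\hat w_r+\sum_k\Omega_{kr}\,\xi(\hl_r,f^{(k)})+\xi(\hl_r,X\tilde w_r).
\]
The first term is constant on blocks; call its value on $\cB_a$ the $r$th coordinate of $m_a$. By Lemma~\ref{l:res}(b), the second differs negligibly from the $r$th column of $\Xi\Omega$.

For the third, take $k$ with $\hl_r\in I_k$, and a deterministic basis of $\R^d$ that is orthonormal for the quadratic form $\|w\|^2+\|Xw\|^2/\theta_k$. The images of the basis vectors under $X$ are admissible for $\theta_k$, and the coordinates of $\tilde w_r$ are $o_P(1)$. So this term is negligible by Lemma~\ref{l:res}(a) and (b). Since $\Omega W=I+o_P(1)$, the first assertion follows.

\emph{The centers.} Fix $a\ne b$ and put $x=x_a-x_b$. Let $\Phi(\theta,w)=\theta(g_ax_a-g_bx_b)^\top w$, with $g=g(\theta)$. By \eqref{e:qve},
\begin{equation}\label{e:Phi}
\Phi(\theta,w)=\theta g_a\,x^\top w+\theta g_ag_b\,x_b^\top w\sum_cn_c(v_{ac}-v_{bc})g_c.
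\end{equation}
We have $\sum_cn_c|v_{ac}-v_{bc}|\le\sum_cn_c|x_c^\top x|\le\sqrt n\|Xx\|$. So the absolute values of the $K$ terms in the last product add up to at most
\begin{equation}\label{e:bias}
C\sqrt{n\rho}\,\|Xx\|\|w\|/\theta^2\le C\delta_{ab}\|w\|.
\end{equation}
By \eqref{e:lip}, moving $\theta$ within $I_k$ changes each term in \eqref{e:Phi} by a factor $1+o(1)$. Since $m_{ar}-m_{br}=\Phi(\hl_r,\hat w_r)$ and $\mu_{ak}-\mu_{bk}=\Phi(\theta_k,w_k)$, we obtain $\|\mu_a-\mu_b\|\le C\delta_{ab}$ and $m_a-m_b=\Omega^\top(\mu_a-\mu_b)+o_P(\delta_{ab})$.

It remains to show that $\delta_{ab}\le C\|m_a-m_b\|$ w.h.p. Let $\hat W$ have columns $\hat w_r$. Then
\[
\hat W^\top\hat W=I-Z,\qquad Z=\hat S^{-1/2}\hat V^\top E\hat V\hat S^{-1/2},\qquad\|Z\|\le1-c_1.
\]
Hence $x=\hat W\alpha$ for a vector $\alpha$ with $\|\alpha\|\le C\delta_{ab}$ and $\alpha=\hat W^\top x+Z\alpha$. Since $X\hat W=(\hat V-E\hat V\hat S^{-1})\hat S^{1/2}$,
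\[
\|Xx\|\le2\|\hat S^{1/2}\alpha\|\le2\|\hat S^{1/2}\hat W^\top x\|+C(n\rho)^{1/4}\delta_{ab}.
\]
By \eqref{e:Phi} and \eqref{e:bias},
\begin{equation}\label{e:back}
|\hat w_r^\top x|\le\|m_a-m_b\|+C\sqrt{n\rho}\,\|Xx\|/\hl_r^2.
\end{equation}
We have $\hl_1\le Cn\rho$ and $\sqrt{n\rho}\,\hl_d^{-3/2}\to0$. So the last two displays give
\[
\|Xx\|\le C\sqrt{n\rho}\,\|m_a-m_b\|+C(n\rho)^{1/4}\delta_{ab}.
\]
Inserting this in \eqref{e:back} gives $\delta_{ab}\le C\|\hat W^\top x\|\le C\|m_a-m_b\|+o(\delta_{ab})$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:main}]
The mean of the $\zeta_i$ over $\cB_a$ is both $O_P(s)$ and $o_P(s\sqrt{n/n_a})$, by Lemma~\ref{l:mom}. Taking block means preserves negligibility. So Lemmas~\ref{l:res} and~\ref{l:emb} show that the matrix with rows $\hx_i-\zeta_i$ is negligible. Together with (B1), they also give (i) and (iii). It suffices to prove (ii) and (iv) with $\zeta_i$ in place of $\hx_i$.

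For (ii), pass to a subsequence on which $n_a/n$ and $\Sigma_a/s^2$ converge. If $n_a/n\to0$, the left side of (ii) is $O_P(n_as^2)$, which is enough. Otherwise, note that given $E^J$, the vector $\zeta_i/s$ is a sum of independent centered vectors of norm $O(\lambda_d^{-1/2})$. By Lindeberg's theorem and Lemma~\ref{l:mom}(c), its conditional law approaches $\mathcal N(0,\lim\Sigma_a/s^2)$ in probability, uniformly in $J$. The average of a bounded test function over $\cB_a$ is within $O_P(\sqrt{N/n_a})$ of the average of its conditional means. So the empirical distribution converges weakly in probability. The fourth moment bound upgrades this to convergence in $d_2$.

For (iv), write $u=u_{ab}$, $L=\log n$ and $t_0=L/\beta$, so that $\rho t_0^2=L\lambda_d$. For a group $J$ put $h_j=u^\top D_aY_j^J$. Then $t_0|h_j|\le C$ and $\sum_jh_j^2\le C/\lambda_d$. For $i\in J\cap\cB_a$, the variable $Z_i=u^\top\zeta_i/\beta$ satisfies
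\[
\ell_J(t):=\frac1L\log\E(e^{tLZ_i}\mid E^J)=\frac1L\sum_j\psi(B_{a\tau(j)},tt_0h_j).
\]
Put $\ell(t)=\Lambda_{ab}(tt_0)/L$. Both functions are convex and vanish at zero with their first derivatives. Let primes on $\psi$ denote derivatives in $x$. Since $\psi''(p,x)\le pe^{|x|}$, we have $\ell_J''(t)\le Ce^{Ct}$. The same holds for $\ell$, by \eqref{e:p3} and \eqref{e:size}. We claim that for fixed $T$,
\begin{equation}\label{e:cgf}
\max_J\sup_{0\le t\le T}|\ell_J(t)-\ell(t)|=o_P(1).
\end{equation}

For bounded $x$ and $p\le\rho$, both $|\psi'(p,x)|$ and $|\psi''(p,x)-p(1-p)|$ are at most $C\rho|x|$. Put $\bar h_j=u^\top D_a\mu_{\tau(j)}$ and $\eta_j=u^\top D_a\xi_j$. By Lemma~\ref{l:res}(c), $\sum_j(h_j-\bar h_j-\eta_j)^2=o(1/\lambda_d)$ w.h.p. So by Cauchy--Schwarz, replacing $h_j$ with $\bar h_j+\eta_j$ changes $\ell_J$ by $o(1)$, uniformly in $J$. Now expand to second order in $\eta_j$. Lemma~\ref{l:mom} gives, for each block $c$,
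\[
\Bigl|\sum_{j\in\cB_c}\bar h_j\eta_j\Bigr|=o_P(1/\lambda_d),\qquad\sum_{j\in\cB_c}\eta_j^2=n_cu^\top D_a\Sigma_cD_au+o_P(1/\lambda_d).
\]
As $\bar h$ is constant on blocks, the linear terms contribute $o_P(1)$. The terms of order zero and two contribute $\ell(t)+o_P(1)$, once $\psi''$ is replaced by $v_{ac}$. This replacement costs at most $C\lambda_d\sum_j\eta_j^2k_j$, where $k_j=t_0(|\bar h_j|+|\eta_j|)$. W.h.p. $k_j\le C$ and $\sum_jk_j^2\le CL/\rho$. Hence the cost is at most
\[
\frac C{\lambda_d}\Bigl\{\sum_j\|\xi_j-\zeta_j\|^2+\Bigl(\frac L\rho\sum_j\|\zeta_j\|^4\Bigr)^{1/2}\Bigr\}=o_P(1)+O_P\Bigl(\frac{\sqrt{n\rho L}}{\lambda_d^2}\Bigr).
\]
By \eqref{e:scales}, this proves \eqref{e:cgf}.

Let $\alpha=\log n_a/L\in[0,1]$ and $\bar R=R_{ab}/\beta=\inf_t(\ell(t)+\alpha)/t$. Taking $t=1$ shows that $\bar R=O(1)$. Fix $\epsilon\in(0,1)$. The ratio $\ell(t)/t$ is nondecreasing and $\ell(\epsilon)\le C\epsilon^2$, so some $t\in[\epsilon,1/\epsilon]$ has $(\ell(t)+\alpha)/t\le\bar R+C\epsilon$. On the event $\ell_J(t)\le\ell(t)+\epsilon^2/2$, Chernoff's bound gives
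\[
\Pr(Z_i>\bar R+(C+1)\epsilon\mid E^J)\le n_a^{-1}n^{-\epsilon^2/2}.
\]
A union bound and \eqref{e:cgf} give the upper estimate in (iv).

For the lower estimate, note that a single $Z_i$ is $o_P(1)$. So we may suppose that $x=\bar R-\epsilon\ge\epsilon$. Choose $J$ with $|J\cap\cB_a|\ge n_a/N$. For all $t\ge0$ we have $tx-\ell(t)\le\alpha-\epsilon t$. By \eqref{e:cgf}, w.h.p. the concave function $tx-\ell_J(t)$ is negative at $t=2/\epsilon$. It therefore has a maximum at some $t_*\in(0,2/\epsilon)$, where $\ell_J'(t_*)=x$. The bound on $\ell_J''$ keeps $t_*$ away from zero.

Under the conditional law tilted by $e^{t_*LZ_i}$, the variable $Z_i$ has mean $x$ and variance $\ell_J''(t_*)/L=o(1)$. Undoing the tilt gives
\[
\Pr(|Z_i-x|\le\epsilon/2\mid E^J)\ge\tfrac12e^{-L(t_*x+t_*\epsilon/2-\ell_J(t_*))}\ge n_a^{-1}n^{t_*\epsilon/2-o(1)}.
\]
There are at least $n_a/N$ conditionally independent trials. So w.h.p. some $Z_i\ge\bar R-2\epsilon$.
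\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
On events of probability tending to one, Lemma~\ref{l:main} holds with deterministic error terms. Fix a sequence of outcomes in these events. The rest of the argument is deterministic, and it suffices to find a suitable further subsequence of any given subsequence. Replace $\hX$ by $\hX W$, which changes no costs.

Put $U=ns^2$. The block partition has cost $L_0=\sum_i\|\hx_i\|^2$. Both $L_0$ and $G$ are $O(U)$, and $s=o(\delta)$. We need three facts.
\begin{itemize}
\item[(F1)] If $|T|=o(n)$, then $\sum_{i\in T}\|\hx_i\|^2=o(U)$.
\item[(F2)] If $\emptyset\ne T\subset\cB_a$, then $|T|^{-1}\|\sum_{i\in T}\hx_i\|^2\le G(1-|T|/n_a)+o(U)$.
\item[(F3)] Two suitable centers within $O(s)$ of $\hm_a$ lower the cost of $\cB_a$ by $(2/\pi)n_a\|\Sigma_a\|-o(U)$.
\end{itemize}
To prove them, use Lemma~\ref{l:main}(ii) to couple a uniformly chosen $i\in\cB_a$ with $Z\sim\mathcal N(0,\Sigma_a)$ so that $n_a\E\|\hx_i-Z\|^2=o(U)$. Then (F1) follows from Cauchy--Schwarz and $\E\|Z\|^4\le Cs^4$.

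For (F2), let $p=|T|/n_a$, and let $x$ be the upper $p$-quantile of the standard normal law. Then
\[
\|\E Z\mathbf 1\{i\in T\}\|^2\le\|\Sigma_a\|\frac{e^{-x^2}}{2\pi}\le\frac2\pi\|\Sigma_a\|\,p(1-p).
\]
The last step is the inequality $(1-2p)^2\le1-e^{-x^2}$, which compares the Gaussian measures of a square and its circumscribed disc. Replacing $Z$ by $\hx_i$ changes the expectation by $o(\sqrt{pU/n_a})$, and (F2) follows.

For (F3), take the centers $\hm_a\pm\sqrt{2\|\Sigma_a\|/\pi}\,e$, where $e$ is a leading unit eigenvector of $\Sigma_a$. The stated gain is exact for $Z$, and the distance to the nearer center is $1$-Lipschitz.

\emph{Failure.} Pass to a subsequence on which one term in $\Gamma$ is at least $1+\epsilon$. If it is the term with $R_{ab}$, then Lemma~\ref{l:main} and (B1) give an $i\in\cB_a$ with $2\hx_i^\top(\hm_b-\hm_a)>\|\hm_b-\hm_a\|^2$. Moving $i$ to $\cB_b$ lowers the cost.

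Otherwise $G\ge(1+\epsilon)M$, and $G\ge c_0U$ by (B3). Let $c$ attain $G$; by \eqref{e:size}, $n_c\asymp n$. Let $a,b$ attain $M$, with $n_a\le n_b$. Then $n_a\le CM/\delta^2=o(n)$, so $a\ne c$. Split $\cB_c$ as in (F3), which gains $(1-o(1))G$. If $b\ne c$, merge $\cB_a$ and $\cB_b$. If $b=c$, attach $\cB_a$ to one of the two new centers; here $n_a=o(n_b)$. Either move costs $(1+o(1))M$ and leaves $K$ centers. So the total cost falls below $L_0$.

\emph{Perfect clustering.} Now $\Gamma\le1-\epsilon$, and $M\ge c_0U$ by (B3). Take any MSE clustering, with centers $z_1,\dots,z_K$. Call the intersection of block $a$ with cluster $k$ a \emph{cell}, and let $n_{ak}$ be its size. Pass to a subsequence on which all $n_{ak}/n$ converge. A cell is \emph{heavy} if its limit is positive, and \emph{light} otherwise.

The clustering costs at most $L_0$, so $\sum_{a,k}n_{ak}\|\hm_a-z_k\|^2\le4L_0$. Every heavy cell therefore has $\|\hm_a-z_k\|=O(s)=o(\delta)$. Hence each cluster contains at most one heavy cell. Let $h_a$ be the number of heavy cells in $\cB_a$, and put $j=\sum_a(h_a-1)_+$.

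A cell $T$ costs at least $\sum_T\|\hx_i\|^2-|T|^{-1}\|\sum_T\hx_i\|^2$. If $h_a\ge1$, the numbers $1-|T|/n_a$ add up to $h_a-1+o(1)$ over the heavy cells of $\cB_a$. By (F1) and (F2), the heavy cells together cost at least $L_0-jG-o(U)$.

Put $z_k'=\hm_a$ if cluster $k$ contains a heavy cell of $\cB_a$, and $z_k'=z_k$ if it contains no heavy cell. Let
\[
Q=\sum_{a,k}n_{ak}\|\hm_a-z_k'\|^2.
\]
Only light cells contribute to $Q$. They contain $o(n)$ vertices, and $\|z_k-z_k'\|=O(s)$. By (F1) and the triangle inequality, the square root of their cost is $\sqrt Q+o(\sqrt U)$. Their cost is at most $L_0$, so it equals $Q+o(U)$. Comparing the total with $L_0$ gives
\begin{equation}\label{e:Q}
Q\le jG+o(U).
\end{equation}

On the other hand, the $z_k'$ take at most $K-j$ values. Assign each $\hm_a$ to a nearest one. If a nonempty set $\mathcal A$ of blocks is assigned to $z$, then
\[
\sum_{a\in\mathcal A}n_a\|\hm_a-z\|^2\ge\frac{\sum_{\{a,b\}\subset\mathcal A}n_an_b\|\hm_a-\hm_b\|^2}{\sum_{a\in\mathcal A}n_a}\ge(1-o(1))(|\mathcal A|-1)M,
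\]
because each term in the numerator is at least $(1-o(1))(n_a+n_b)M$. Summing gives $Q\ge(1-o(1))jM$. Since $G\le(1-\epsilon)M$ and $U=O(M)$, \eqref{e:Q} forces $j=0$ and $Q=o(M)$.

Each block has a cell of size at least $n_a/K$, and so some $k(a)$ with $n_a\|\hm_a-z_{k(a)}'\|^2=o(M)$. By the last display the $k(a)$ are distinct, and we relabel so that $k(a)=a$. As $M\le Cn_a\delta_{ab}^2$, we get $\|z_a-\hm_a\|=o(\delta_{ab})$ for every $b\ne a$. By Lemma~\ref{l:main} and (B1), uniformly over $i\in\cB_a$,
\[
\|\hX_i-z_b\|^2-\|\hX_i-z_a\|^2\ge\|\mu_a-\mu_b\|^2-2R_{ab}\|\mu_a-\mu_b\|-o(\delta_{ab}^2)>0.
\]
An MSE clustering assigns every point to a nearest center. So it is the partition into blocks.
\end{proof}

\section{Planted cliques}

In this section we consider one dense subgraph in an Erd\H os--R\'enyi graph. For this model we can also treat the range in which (B2) is false.

\begin{theorem}[Planted subgraph]\label{t:clique}
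Fix $0<q<p\le1$ and $\kappa>0$. Let $K=2$, $B_{11}=B_{12}=q$, $B_{22}=p$ and $n_2=m=\lfloor\kappa\sqrt{nq(1-q)}/(p-q)\rfloor$. With probability tending to one, MSE clustering of $\hX$ is perfect if $\kappa^2>1+2/\pi$, and fails if $\kappa^2<1+2/\pi$.
\end{theorem}

For a clique in $G(n,1/2)$ we have $m=\lfloor\kappa\sqrt n\rfloor$, so the threshold is about $1.279\sqrt n$. Spectral recovery at this order goes back to \cite{AKS}, and algorithms designed for cliques reach smaller constants \cite{DM}. The theorem identifies the constant for the general-purpose procedure, with no cleaning step.

\begin{proof}
If $\kappa>1$, Example~\ref{x:dense} applies with $\nu=1$, $b'=0$ and $\gamma=1/\kappa$. By \eqref{e:dense}, $\Gamma\to(2/\pi)/(\kappa^2-1)$, and Theorem~\ref{t:main} gives the result.

Let $\kappa\le1$, and put $\sigma_0=\sqrt{nq(1-q)}$ and $t=n^{-1/10}$. With $z=\mathbf 1_{\cB_2}/\sqrt m$, we have
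\[
A=q\mathbf 1\mathbf 1^\top+m(p-q)zz^\top+E.
\]
Obtain $E_0$ from $E$ by resampling the entries within $\cB_2$ as centered Bernoulli$(q)$ variables, and replacing the diagonal by independent random signs times $\sqrt{2q(1-q)}$. Then $E_0/\sigma_0$ is a Wigner matrix, and $\|E-E_0\|=O_P(n^{1/4})$ by Proposition~\ref{p:known}(a).

We use two facts, each valid with probability tending to one. By eigenvalue rigidity \cite{EYY}, the second largest eigenvalue of $E_0/\sigma_0$ is at least $2-n^{-1/2}$. By \cite[Theorem 2.7]{KY}, the largest eigenvalue of $E_0/\sigma_0+(1+t)zz^\top$ is within $n^{-1/2}$ of $1+t+(1+t)^{-1}$, and so is at most $2+2t^2$.

Let $\hat v_1,\hat v_2$ be the columns of $\hat V$. Since $P\succeq0$, we have $\hl_2\ge\sigma_0(2-O_P(t^2))$. Also $\|A-q\mathbf 1\mathbf 1^\top\|=O_P(\sqrt n)$. So $\hl_2=O_P(\sqrt n)$, and the eigenvector equation gives $\mathbf 1^\top\hat v_2=O_P(1)$. As $m(p-q)\le\sigma_0$,
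\[
\hl_2+t\sigma_0(z^\top\hat v_2)^2\le\hat v_2^\top\bigl(E_0+(1+t)\sigma_0zz^\top\bigr)\hat v_2+O_P(n^{1/4}).
\]
Hence $(z^\top\hat v_2)^2=O_P(t)$.

The cost of a partition $\{T,T^c\}$ is a constant minus $\|\hX^\top z_T\|^2$, where $z_T$ is the unit vector along $\mathbf 1_T-(|T|/n)\mathbf 1$. We have $\hl_1\sim qn$ and $\hl_1z_T^\top\hat v_1=z_T^\top(A-q\mathbf 1\mathbf 1^\top)\hat v_1=O_P(\sqrt n)$. So the first coordinate contributes $O_P(1)$. For $T=\cB_2$ it follows that $\|\hX^\top z_T\|^2=O_P(t\sqrt n)$.

Now subtract from $\hat v_2$ its mean, and call the result $w$. Then $\|w\|\to1$ in probability, and after a change of sign the positive part of $w$ has squared norm at least $1/3$. Order the entries as $w_{(1)}\ge w_{(2)}\ge\cdots$. Comparison with the harmonic series gives a $k$ with $w_{(k)}>0$ and $kw_{(k)}^2\ge1/(3+3\log n)$. The set $T$ of the top $k$ vertices has
\[
\|\hX^\top z_T\|^2\ge\hl_2\,kw_{(k)}^2\gtrsim\sqrt n/\log n.
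\]
This partition is cheaper than the partition into blocks.
\end{proof}

\section{Discussion}

Theorem~\ref{t:main} replaces the separation condition of \cite{LSTAP} by two sharp conditions. The extreme points of the embedding enter only the first. The danger of merging a small block enters only the second, where it is weighed against the variance of a large block. The earlier condition multiplies the two effects together.

The second obstruction comes from the squared loss and not from the embedding. If (B2) holds and $\delta/\beta\to\infty$, Lemma~\ref{l:main} shows that the diameters of the embedded blocks are negligible compared with the distances between them, so single linkage recovers the blocks. For a planted clique with $1<\kappa^2<1+2/\pi$, the embedding thus consists of two well separated clouds, and the exact MSE optimum is nevertheless wrong.

Several cases remain open. We do not treat a growing number of blocks or the window $\Gamma\to1$. We also do not claim that (B1)--(B3) are necessary for perfect clustering. Without (B1), a block may spread further in a weak eigendirection than its distance from another block, so that several blocks could be split at once. Without (B2), the embedding may contain an eigenvector from the edge of the noise spectrum, and a general threshold would appear to require the distribution of its entries.

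\end{document}
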